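\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\phi}{\varphi}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Spectral gaps, skew operators\\ and Simons' conjugate formula}
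\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Borwein, Wang and Yao used an unbounded skew operator to show that
Simons' form of the Br\'ezis--Crandall--Pazy condition does not imply the exact
conjugate formula for the partial inf-convolution of two BC--functions.
We determine when such a counterexample can be formed from the Fitzpatrick
functions of a prescribed monotone self-adjoint operator $P$ on a real Hilbert
space and some maximally monotone skew operator $S$. This is possible except in
two cases: $P$ is bounded, or $P$ has compact resolvent and the ratios of
consecutive eigenvalues of $\Id+P$ are unbounded. Thus
$\operatorname{diag}(2^n)$ admits a counterexample and
$\operatorname{diag}(n!)$ does not.

When $P$ is unbounded and its spectral gaps are bounded on a logarithmic scale,
we also find how slowly $S$ can grow. If $\phi(r)/r$ is nondecreasing, then $S$
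can have order $\phi$ relative to $P$ if and only if
$\int_1^\infty dr/\phi(r)<+\infty$. In our counterexamples $S$ is skew-adjoint,
and the formula fails by an infinite amount for every choice of BC--functions
representing the two operators.
\end{abstract}

\section{Introduction}

In this paper $X$ is a real Hilbert space, identified with its dual, with inner
product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$. We write $\dom T$, $\ran T$
and $\gra T$ for the domain, range and graph of an operator $T$. It is
\emph{monotone} if $\scal{x-y}{x^*-y^*}\ge0$ for all
$(x,x^*),(y,y^*)\in\gra T$, and \emph{maximally monotone} if, in addition, no
larger subset of $X\times X$ has this property. General references are
\cite{BC,Si2}.

A \emph{linear operator} is always at most single-valued and densely defined,
and it may be unbounded. A linear operator $S$ is \emph{skew} if
$\scal{x}{Sx}=0$ on $\dom S$, and \emph{skew-adjoint} if $S^*=-S$.
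Skew-adjoint operators are maximally monotone, and maximally monotone operators
have closed graphs.

The letter $P$ is reserved for a monotone self-adjoint operator. We put
\[
Q:=\Id+P,\qquad V:=\dom P^{1/2},\qquad p(x,y):=\scal{P^{1/2}x}{P^{1/2}y}.
\]
The space $V$ is a Hilbert space for $[x,y]:=\scal{x}{y}+p(x,y)$, with norm
$\|\cdot\|_V$. It contains $\dom Q$ as a dense subspace, and
$[x,y]=\scal{x}{Qy}$ for $x\in V$ and $y\in\dom Q$. For $r\ge1$, let $E_r$ be
the spectral projection of $Q$ for the interval $[1,r]$.

We say that $P$ has \emph{bounded gaps} if there is $\kappa>1$ such that the
spectrum of $Q$ meets $\left]r,\kappa r\right[$ for every $r\ge1$. We say that
$P$ has \emph{compact resolvent} if $X$ is infinite-dimensional and $Q^{-1}$ is
compact. In that case $\lambda_1\le\lambda_2\le\cdots$ denote the eigenvalues
of $Q$, repeated according to multiplicity, and
\[
\rho(P):=\limsup_{n\to\infty}\frac{\lambda_{n+1}}{\lambda_n}\in[1,+\infty].
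\]
We call $P$ \emph{lacunary} if it has compact resolvent and $\rho(P)=+\infty$.
An operator with compact resolvent has bounded gaps exactly when it is not
lacunary.

A \emph{gauge} is a function
$\phi\colon\left[1,+\infty\right[\to\left[1,+\infty\right[$ such that
$\phi(r)/r$ is nondecreasing. A linear operator $S$ has \emph{order $\phi$}
(relative to $P$) if, for some constant $c$,
\begin{equation}\label{e:order}
\ran E_r\subseteq\dom S\quad\text{and}\quad\|SE_r\|\le c\,\phi(r),
\qquad\forall r\ge1.
\end{equation}

\section{BC--functions and Simons' formula}

For $F\colon X\times X\to\RX$, the Fenchel conjugate is written as
\[
F^*(z^*,z):=\sup_{(x,x^*)}\big(\scal{x}{z^*}+\scal{z}{x^*}-F(x,x^*)\big),
\]
the lower semicontinuous hull as $\overline F$, and the set where
$F(x,x^*)=\scal{x}{x^*}$ as $\pos F$. Following Simons \cite{Si2}, a proper
convex $F$ is a \emph{BC--function} if
$F^*(x^*,x)\ge F(x,x^*)\ge\scal{x}{x^*}$ everywhere. The main example is the
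\emph{Fitzpatrick function} of a maximally monotone operator $T$,
\[
F_T(x,x^*):=\sup_{(a,a^*)\in\gra T}
\big(\scal{x}{a^*}+\scal{a}{x^*}-\scal{a}{a^*}\big).
\]
Sums of operators are studied through the \emph{partial inf-convolution}
\[
(F_1\Box_2F_2)(x,x^*):=\inf_{v^*\in X}\big(F_1(x,x^*-v^*)+F_2(x,v^*)\big).
\]

Let $F_1,F_2$ be lower semicontinuous BC--functions such that $F_1(x,\cdot)$
and $F_2(x,\cdot)$ are both proper for some $x$. The pair satisfies
\emph{Simons' condition} if there is an increasing function
$j\colon\left[0,+\infty\right[\to\left[0,+\infty\right[$ such that
\begin{equation}\label{e:cond}
\begin{aligned}
&(x,x^*)\in\pos F_1,\ (y,y^*)\in\pos F_2,\ x\ne y,\
\scal{x-y}{y^*}=\|x-y\|\,\|y^*\|\\
&\qquad\Rightarrow\
\|y^*\|\le j\big(\|x\|+\|x^*+y^*\|+\|y\|+\|x-y\|\,\|y^*\|\big).
\end{aligned}
\end{equation}
This is the hypothesis of Simons' extension (Fact~\ref{f:Simons}) of the
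perturbation theorem of Br\'ezis, Crandall and Pazy \cite{BCP}. The pair
satisfies \emph{Simons' formula} if, for every $(z,z^*)\in X\times X$, some
$v^*\in X$ satisfies
\begin{equation}\label{e:formula}
F_1^*(v^*,z)+F_2^*(z^*-v^*,z)\le(F_1\Box_2F_2)^*(z^*,z).
\end{equation}
Bauschke, Borwein, Wang and Yao considered the following amended form of
\cite[Problem~34.7]{Si2}.

\begin{problem}[{\cite[Problem~2.2]{BBWY}}]\label{p:1}
Does Simons' condition imply Simons' formula?
\end{problem}

Their answer is negative \cite[Example~5.2]{BBWY}; see also the survey
\cite{BY}. It rests on the maximally monotone skew operator $A$ on $\ell^2$
from \cite{BWY7}, which is given by $(Ax)_n=\sum_{i<n}x_i+\frac12x_n$. In terms
of the right shift $\Sigma$,
\begin{equation}\label{e:A}
\gra(2A)=\big\{(g-\Sigma g,\,g+\Sigma g)\mid g\in\ell^2\big\}.
\end{equation}
They pair $A^*$, which is neither symmetric nor skew, with the normal cone
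operator of a segment. In the other direction, the formula holds under the
transversality condition of Simons and Z\u alinescu \cite[Theorem~4.2]{SiZ}.
For Fitzpatrick functions of linear operators, this covers the case in which
the difference of the two domains is closed \cite[Section~5]{BWY3}.

The authors of \cite{BBWY} stress the role of unbounded skew operators in such
constructions. To find out how much of that role is necessary, we separate the
symmetric and the skew ingredient. A \emph{skew counterexample for $P$} is a
maximally monotone skew linear operator $S$ such that $(F_P,F_S)$ satisfies
Simons' condition but not Simons' formula.

\begin{problem}\label{p:2}
Which operators $P$ admit a skew counterexample, and how small can it be
relative to $P$?
\end{problem}

One might expect every unbounded $P$ to admit one. Theorem~\ref{t:answer} shows
that the exceptions are exactly the lacunary operators. For these, Simons'
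condition does imply the formula for $(F_P,F_S)$, for every maximally monotone
skew $S$ and without any transversality. When $P$ has compact resolvent, the
theorem gives the exact quantitative form of this obstruction:
\[
\inf\big\{\|(Q-S)(Q+S)^{-1}\|\ \big|\
S\text{ is a skew counterexample for }P\big\}=\sqrt{\rho(P)}.
\]
When $P$ has bounded gaps and $\phi$ is a gauge, it shows that a skew
counterexample of order $\phi$ exists if and only if
$\int_1^\infty dr/\phi(r)<+\infty$.

Several of our tools come from elsewhere. We use von Neumann's Cayley
transform, taken in $V$, and the wandering vectors of the Wold decomposition.
The dimension count in Theorem~\ref{t:main}\ref{m:gap} adapts Halmos' proof that
the shift is not quasitriangular \cite{Hal}. We read Simons' formula as a
uniqueness statement for weak solutions; the corresponding question for
elliptic equations with unbounded skew coefficients, including sufficient
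conditions of logarithmic type, was studied by Zhikov \cite{Zh}. The estimate in
Theorem~\ref{t:main}\ref{m:order} is modelled on the dyadic estimates of energy
flux in \cite{CCFS}. Antisymmetric band matrices that carry energy to or from
infinity appear in \cite{MSV}. The additional difficulty in
Example~\ref{ex:band} is to keep $P+S$ maximally monotone on
$\dom P\cap\dom S$.

Section~\ref{s:aux} lists the results that we quote. The obstructions are proved
in Section~\ref{s:main}. The matching examples, and our answer to
Problem~\ref{p:2}, are in Section~\ref{s:res}.

\section{Auxiliary results}\label{s:aux}

\begin{fact}[Minty]\label{f:Minty}
\emph{(See \cite[Theorem~21.1]{BC}.)} Let $T$ be monotone and let $s>0$. Then
$T$ is maximally monotone if and only if $s\Id+T$ is surjective.
\end{fact}

\begin{fact}[Fitzpatrick]\label{f:Fitz}
\emph{(See \cite[Theorem~3.7, Corollary~3.9 and Proposition~4.2]{Fitz}.)}
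If $T$ is maximally monotone, then $F_T$ is a BC--function with
$\pos F_T=\gra T$. Every BC--function $F$ with $\pos F=\gra T$ satisfies
$F\ge F_T$.
\end{fact}

\begin{fact}\label{f:lin}
\emph{(See \cite[Proposition~5.5]{BWY3}.)} If $T$ is a monotone linear operator
with closed graph, then $F_T^*(x^*,x)$ equals $\scal{x}{x^*}$ for
$(x,x^*)\in\gra T$, and $+\infty$ otherwise.
\end{fact}

\begin{fact}[Simons]\label{f:Simons}
\emph{(See \cite[Theorem~34.3]{Si2}.)} If $(F_1,F_2)$ satisfies Simons'
condition, then $\{(x,x^*+y^*)\mid(x,x^*)\in\pos F_1,\ (x,y^*)\in\pos F_2\}$ is
the graph of a maximally monotone operator.
\end{fact}

\section{Our main result}\label{s:main}

In this section $S$ is a maximally monotone skew linear operator, and
$D:=\dom P\cap\dom S$. Three lemmas translate Problem~\ref{p:1} for the pair
$(F_P,F_S)$ into a question about an isometry.

We call $(z,z^*)\in V\times X$ a \emph{weak pair} if
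\begin{equation}\label{e:weak}
p(z,x)+\scal{z}{S^*x}=\scal{z^*}{x},\qquad\forall x\in V\cap\dom S^*.
\end{equation}
The weak pairs form a linear space that contains $\gra(P+S)$.

\begin{lemma}\label{l:weak}
The value $(F_P\Box_2F_S)^*(z^*,z)$ is $p(z,z)$ if $(z,z^*)$ is a weak pair,
and $+\infty$ otherwise. The pair $(F_P,F_S)$ satisfies Simons' formula if and
only if every weak pair belongs to $\gra(P+S)$.
\end{lemma}

\begin{proof}
Taking $a=\frac12E_rx$ in the definition of $F_P$ gives
\[
F_P(x,x^*)\ge\tfrac14\|P^{1/2}E_rx\|^2-\tfrac12\|x\|\,\|x^*\|.
\]
Hence $F_P(x,\cdot)\equiv+\infty$ if $x\notin V$. For $x\in V$, define
\[
k_x(a):=p(a,a)-p(a,x)=p(a-\tfrac12x,a-\tfrac12x)-\tfrac14p(x,x)\quad(a\in V),
\]
and $k_x:=+\infty$ outside $V$. This function is proper, convex and lower
semicontinuous on $X$. Since $\dom P$ is dense in $V$, we have
$F_P(x,\cdot)=k_x^*$, and so $F_P(x,\cdot)^*=k_x$.

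Because $S$ is skew, $F_S$ is the indicator function of $\gra(-S^*)$. Thus
$(F_P\Box_2F_S)(x,x^*)$ is $F_P(x,x^*+S^*x)$ for $x\in\dom S^*$, and $+\infty$
otherwise. Taking the supremum over $x^*$ first, we get
\[
(F_P\Box_2F_S)^*(z^*,z)
=\sup_{x\in V\cap\dom S^*}\big(\scal{x}{z^*}-\scal{z}{S^*x}+k_x(z)\big).
\]
This is $+\infty$ if $z\notin V$. If $z\in V$, it is $p(z,z)$ plus the supremum
of a linear functional, which vanishes identically exactly when \eqref{e:weak}
holds. This proves the first assertion.

By Fact~\ref{f:lin}, the minimum over $v^*$ of the left side of
\eqref{e:formula} is $p(z,z)$ on $\gra(P+S)$ and $+\infty$ elsewhere. The
second assertion follows.
\end{proof}

\begin{lemma}\label{l:cond}
The pair $(F_P,F_S)$ satisfies Simons' condition if and only if
$Q+S\colon D\to X$ is surjective. In that case
\[
W:=(Q-S)(Q+S)^{-1}
\]
is bounded. With $M(S):=\|W\|$, condition \eqref{e:cond} holds for
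$j(\gamma)=\frac12(M(S)+1)\gamma$, and it can hold for $j(\gamma)=c\gamma$ only
if $c\ge\frac16(M(S)-1)$.
\end{lemma}

\begin{proof}
Simons' condition implies surjectivity by Facts~\ref{f:Minty}, \ref{f:Fitz} and
\ref{f:Simons}.

Suppose that $Q+S$ is surjective. By monotonicity, $R:=(Q+S)^{-1}$ exists and
$\|R\|\le1$. By the closed graph theorem $SR$ is bounded, and hence so is
$W=\Id-2SR$. Let $x,x^*,y,y^*$ be as in the premise of \eqref{e:cond}, and put
$u:=R(x+x^*+y^*)$. Monotonicity of $P$ and $S$ gives
\begin{align*}
0&=\|x-u\|^2+\scal{x-u}{x^*-Pu}+\scal{y-u}{y^*-Su}+\scal{x-y}{y^*-Su}\\
&\ge\|x-y\|\,\big(\|y^*\|-\|Su\|\big).
\end{align*}
Therefore $\|y^*\|\le\|Su\|\le\frac12(M(S)+1)(\|x\|+\|x^*+y^*\|)$.

Finally, suppose that \eqref{e:cond} holds with $j(\gamma)=c\gamma$. Fix
$w\in X$ and $\varepsilon>0$. The operator $S(\Id+\varepsilon S)^{-1}$ is
bounded and monotone, so the Lax--Milgram lemma in $V$ yields $x\in\dom P$ and
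$y\in\dom S$ with
\[
Qx+Sy=w,\qquad x=y+\varepsilon Sy.
\]
We have $\|y\|\le\|x\|$ and $\scal{x}{w-x}\ge0$. Hence $\|x\|$, $\|y\|$ and
$\|Px+Sy\|$ are at most $\|w\|$. If $Sy\ne0$, apply \eqref{e:cond} to $s(x,Px)$
and $s(y,Sy)$, divide by $s$, and let $s\downarrow0$. In all cases
$\|Sy\|\le3c\|w\|$. Now take weak limits along a sequence
$\varepsilon\downarrow0$. Since $x-y\to0$ and both graphs are weakly closed, we
obtain $\|SRw\|\le3c\|w\|$. Thus $M(S)\le1+6c$.
\end{proof}

The failure of the formula is recorded by the space
\[
Z:=\big\{z\in V\mid\scal{z}{(Q-S)u}=0\ \ \forall u\in D\big\}.
\]

\begin{lemma}\label{l:iso}
Suppose that $Q+S$ is surjective.
\begin{enumerate}
\item\label{i:1} The operator $Q^{-1}WQ$ on $\dom Q$ extends to a linear
isometry $U$ of $V$ into itself, and $Z$ is the orthogonal complement of
$\ran U$ in $V$.
\item\label{i:2} If $Z=\{0\}$, then $(F_P,F_S)$ satisfies Simons' formula.
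\item\label{i:3} Suppose that $S$ is skew-adjoint and $0\ne z\in Z$. Let
$F_1,F_2$ be any BC--functions with $\pos F_1=\gra P$ and $\pos F_2=\gra S$.
Then
\[
(F_1\Box_2F_2)^*(-z,z)<+\infty=\overline{F_1\Box_2F_2}\,(z,-z),
\]
and at $(z,z^*)=(z,-z)$ the left side of \eqref{e:formula} is $+\infty$ for
every $v^*$. In particular, $S$ is a skew counterexample for $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{i:1}: For $x\in V\cap\dom S$ we have $[x,Q^{-1}Sx]=\scal{x}{Sx}=0$. Hence
\begin{equation}\label{e:U}
U(x+Q^{-1}Sx):=x-Q^{-1}Sx,\qquad x\in V\cap\dom S,
\end{equation}
is well defined and isometric for $\|\cdot\|_V$. As $x$ runs through $D$, the
vector $x+Q^{-1}Sx=Q^{-1}(Q+S)x$ runs through the dense subspace $\dom Q$, and
there $U=Q^{-1}WQ$. So $U$ extends to $V$ by continuity, and $Q^{-1}(Q-S)D$ is
dense in its range. It remains to note that
$[z,Q^{-1}(Q-S)u]=\scal{z}{(Q-S)u}$.

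\ref{i:2}: Let $(w,w^*)$ be a weak pair. Put $u:=(Q+S)^{-1}(w+w^*)$ and
$z:=w-u$. Then $(w,w^*)-(u,(P+S)u)=(z,-z)$ is a weak pair. Since $S^*=-S$ on
$D$, \eqref{e:weak} shows that $z\in Z$. Hence $z=0$, and Lemma~\ref{l:weak}
applies.

\ref{i:3}: By \ref{i:1} and \eqref{e:U}, $[z,x]=\scal{z}{Sx}$ for all
$x\in V\cap\dom S$. Since $S^*=-S$, this says that $(z,-z)$ is a weak pair.
With $H:=F_P\Box_2F_S$, Lemma~\ref{l:weak} gives $H^*(-z,z)<+\infty$.

Next, $z$ lies in the closure in $V$ of $D=(\Id+U)(\dom Q)$. Indeed, if $w$ is
orthogonal to $D$ in $V$, then $[w,Uw]=-\|w\|_V^2$. This forces $w=-Uw$, and so
$[z,w]=0$.

For $u\in D$ and $s>0$, the pair $(w,w^*):=(u-sz,(P+S)u+sz)$ is weak. The
Fenchel--Young inequality and the identity $\scal{z}{Su}=[z,u]$ yield
\begin{align*}
\overline H(z,-z)&\ge\scal{z}{w^*}-\scal{w}{z}-p(w,w)\\
&=2p(z,u)+2s\|z\|^2-p(u-sz,u-sz).
\end{align*}
Letting $u\to sz$ in $V$, we get $\overline H(z,-z)\ge2s\|z\|_V^2$. As $s$ is
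arbitrary, $\overline H(z,-z)=+\infty$.

By Fact~\ref{f:Fitz}, $F_1\Box_2F_2\ge H$, which proves the displayed assertion.
By the BC property, the left side of \eqref{e:formula} is at least
$(F_1\Box_2F_2)(z,z^*)$.
\end{proof}

We can now state what every skew counterexample must look like.

\begin{theorem}\label{t:main}
Let $P$ be a monotone self-adjoint operator, and let $S$ be a skew
counterexample for $P$.
\begin{enumerate}
\item\label{m:unb} $P$ is unbounded.
\item\label{m:A} The closure of $\{(u,Q^{-1}Su)\mid u\in D\}$ in $V\times V$ is
a linear relation on $V$ with an orthogonal direct summand that is unitarily
equivalent to the operator $2A$ in \eqref{e:A}.
\item\label{m:gap} If $P$ has compact resolvent, then $M(S)^2\ge\rho(P)$. In
particular, $P$ is not lacunary.
\item\label{m:order} If $S$ has order $\phi$ for a gauge $\phi$, then
$\int_1^\infty dr/\phi(r)<+\infty$.
\end{enumerate}
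\end{theorem}

\begin{proof}
By Lemmas~\ref{l:cond} and \ref{l:iso}\ref{i:2}, $W$ is bounded and there is
$z\in Z$ with $\|z\|_V=1$.

\ref{m:unb}: If $P$ were bounded, then $V=X$, and every weak pair $(w,w^*)$
would satisfy $\scal{w}{S^*x}=\scal{w^*-Pw}{x}$ for all $x\in\dom S^*$. Since
$S^{**}=S$, it would belong to $\gra(P+S)$. This contradicts
Lemma~\ref{l:weak}.

\ref{m:A}: By \eqref{e:U} and the density of $\dom Q$, the closure in question
is $\{(g+Ug,g-Ug)\mid g\in V\}$. Since $z$ is orthogonal to $\ran U$, the
vectors $(-U)^kz$, $k\ge0$, are orthonormal in $V$. Their closed span is
invariant under $U$ and under its adjoint in $V$, and $-U$ acts on it as
$\Sigma$. Now compare with \eqref{e:A}.

\ref{m:gap}: Fix an orthonormal basis of eigenvectors of $Q$ corresponding to
$(\lambda_n)$. Let $X_n$ be the span of the first $n$ of them, and let $\Pi_n$
be the orthogonal projection of $X$ onto $X_n^\perp$. Then
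$\|\Pi_nz\|_V\to0$, and
\begin{equation}\label{e:spec}
\|Qg\|\le\lambda_n^{1/2}\|g\|_V\quad(g\in X_n),\qquad
\|\Pi_nQ^{-1}f\|_V\le\lambda_{n+1}^{-1/2}\|f\|\quad(f\in X).
\end{equation}
The sum $U(X_n)\oplus\RR z$ is orthogonal in $V$ and has dimension $n+1$. It
therefore contains a vector $w=Ug+sz$ with $g\in X_n$, $\Pi_nw=w$ and
$\|w\|_V^2=\|g\|_V^2+s^2=1$. Since $Ug=Q^{-1}WQg$, \eqref{e:spec} gives
\[
1=\|\Pi_nw\|_V\le\|\Pi_nQ^{-1}WQg\|_V+\|\Pi_nz\|_V
\le M(S)\Big(\frac{\lambda_n}{\lambda_{n+1}}\Big)^{1/2}+\|\Pi_nz\|_V.
\]
Taking the lower limit as $n\to\infty$ proves the claim.

\ref{m:order}: For $n\ge0$ put $u_n:=E_{2^n}z$, which lies in $D$ by
\eqref{e:order}. Let $z_0:=u_0$ and $z_k:=u_k-u_{k-1}$ for $k\ge1$, and set
\[
\delta_k:=2^{k/2}\|z_k\|,\qquad b_n:=\sum_{k\ge0}2^{-|n-k|/2}\delta_k.
\]
Then $\sum_k\delta_k^2\le2\|z\|_V^2$, and so $\sum_nb_n^2<+\infty$ by Young's
convolution inequality. For $k\le n$ we have $\phi(2^k)\le2^{k-n}\phi(2^n)$.
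Hence
\begin{align*}
\|Su_n\|&\le c\sum_{k\le n}\phi(2^k)2^{-k/2}\delta_k
\le c\,\phi(2^n)2^{-n/2}b_n,\\
\|z-u_n\|&\le\sum_{k>n}2^{-k/2}\delta_k\le2^{-n/2}b_n.
\end{align*}
Because $z\in Z$ and $S$ is skew,
\[
\|u_n\|_V^2=\scal{z}{Qu_n}=\scal{z}{Su_n}=\scal{z-u_n}{Su_n}
\le c\,2^{-n}\phi(2^n)\,b_n^2.
\]
The left side tends to $1$. Thus, for all large $n$,
\[
\int_{2^n}^{2^{n+1}}\frac{dr}{\phi(r)}\le\frac{2^n}{\phi(2^n)}\le2c\,b_n^2,
\]
and the right side is summable.
\end{proof}

\section{Resolution of Problem~\ref{p:2}}\label{s:res}

We shall show that the obstructions in Theorem~\ref{t:main} are sharp. The next
lemma gives a test for counterexamples and a way to transplant them. We write
$\lceil Q\rceil$ for the ceiling function of $Q$ in the sense of the spectral
theorem. Its eigenspace for an integer $i$ is the spectral subspace of $Q$ for
$\left]i-1,i\right]$.

\begin{lemma}\label{l:test}
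\begin{enumerate}
\item\label{t:1} Let $S$ be skew-adjoint, and let $D_0$ be a subspace of
$\dom P\cap\dom S$. Suppose that $(Q+S)D_0$ is dense in $X$, that
$\|Qu\|\le c\|(Q+S)u\|$ on $D_0$ for some $c$, and that some nonzero $z\in V$
is orthogonal in $X$ to $(Q-S)D_0$. Then $S$ is a skew counterexample for $P$.
\item\label{t:2} Let $Q_0$ be $Q$ or $\lceil Q\rceil$, and let $Y$ be the closed
span of an orthonormal family of eigenvectors of $Q_0$. If $S_Y$ is a
skew-adjoint counterexample for $(Q_0-\Id)|_Y$, then $S:=S_Y\oplus0$ on
$Y\oplus Y^\perp$ is a skew-adjoint counterexample for $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{t:1}: Given $f\in X$, choose $u_n\in D_0$ with $(Q+S)u_n\to f$. Then
$(Qu_n)$, $(Su_n)$ and $(u_n)$ converge. Since $Q$ and $S$ are closed,
$u:=\lim u_n$ lies in $D$ and satisfies $(Q+S)u=f$ and $\scal{z}{(Q-S)u}=0$.
Thus $Q+S$ is surjective. It is also injective, so every $u\in D$ arises in this
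way, and $z\in Z$. Apply Lemma~\ref{l:iso}\ref{i:3}.

\ref{t:2}: Put $P_0:=Q_0-\Id$. The subspace $Y$ reduces $Q_0$. Hence $Q_0+S$ is
surjective, and weak pairs in $Y$ remain weak pairs in $X$. By
Lemmas~\ref{l:weak} and \ref{l:cond}, $S$ is a skew counterexample for $P_0$.

Now $P_0=P+B$, where $B$ is a bounded function of $Q$ with $\|B\|\le1$. By
Fact~\ref{f:Minty}, $2\Id+P_0+S$ has an everywhere defined inverse, whose norm
is at most $\frac12$. A Neumann series shows that $2\Id+P+S$ is surjective, and
so is $Q+S$ by Fact~\ref{f:Minty} again. The operators $P_0$ and $P$ have the
same space $V$. The map $(z,z^*)\mapsto(z,z^*-Bz)$ carries the weak pairs for
$P_0$ onto those for $P$, and $\gra(P_0+S)$ onto $\gra(P+S)$.
Lemmas~\ref{l:weak} and \ref{l:cond} complete the proof.
\end{proof}

The first example inverts a weighted version of the sign matrix that underlies
$A$.

\begin{example}\label{ex:sign}
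Let $X=\ell^2$ and $Q=\operatorname{diag}(\mu_n)$, where $\mu_n\ge1$,
$\sum_n1/\mu_n<+\infty$ and $\sup_n\mu_{n+1}/\mu_n<+\infty$. Let $K$ have the
matrix
\[
K_{ik}:=\frac{\sgn(i-k)}{\sqrt{\mu_i\mu_k}}.
\]
Then $S:=K^{-1}$ is a skew-adjoint counterexample for $P=Q-\Id$, and
$M(S)^2=\sup_n\mu_{n+1}/\mu_n$.
\end{example}

\begin{proof}
The operator $K$ is Hilbert--Schmidt and skew. If $Kv=0$, then
$d_k:=\mu_k^{-1/2}v_k$ is summable and $\sum_k\sgn(i-k)d_k=0$ for all $i$.
Subtracting consecutive equations gives $d_i+d_{i+1}=0$, and so $v=0$. Thus $K$
is injective with dense range, and $S$ is skew-adjoint.

Let $(e_n)$ be the standard basis, and put
$u_n:=\mu_n^{-1/2}e_n+\mu_{n+1}^{-1/2}e_{n+1}$. The difference
$\sgn(i-n)-\sgn(i-n-1)$ is $1$ for $i\in\{n,n+1\}$ and $0$ otherwise. Hence
$K(\mu_n^{1/2}e_n-\mu_{n+1}^{1/2}e_{n+1})=u_n$, and therefore
\[
(Q+S)u_n=2\mu_n^{1/2}e_n,\qquad(Q-S)u_n=2\mu_{n+1}^{1/2}e_{n+1}.
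\]
On $D_0:=\operatorname{span}\{u_n\}$ we thus have $Q-S=W_0(Q+S)$ and
$2Q=(\Id+W_0)(Q+S)$, where $W_0$ is the bounded weighted shift
$e_n\mapsto(\mu_{n+1}/\mu_n)^{1/2}e_{n+1}$. Lemma~\ref{l:test}\ref{t:1} applies
with $z=e_1$, and $W=W_0$.
\end{proof}

The second example shows that an eigenvalue of infinite multiplicity removes
the obstruction caused by large gaps.

\begin{example}\label{ex:line}
Let $X=L^2(\RR)$, and let $Su:=u'$ on $H^1(\RR)$. Fix an orthonormal basis
$(w_n)_{n\ge1}$ of $L^2(-\infty,0)$ contained in $C_c^\infty(-\infty,0)$. Let
$m\ge1$ and $\mu_n\ge\max\{1,2^{n+1}\|w_n'\|\}$, and define $Q$ by
$Qw_n=\mu_nw_n$ and $Q=m\Id$ on $L^2(0,\infty)$. Then $S$ is a skew-adjoint
counterexample for $P=Q-\Id$.
\end{example}

\begin{proof}
Let $D_-:=\operatorname{span}\{w_n\}$. For $u=\sum a_nw_n\in D_-$,
\[
\|Su\|\le\sum_n2^{-n-1}\mu_n|a_n|\le\tfrac12\|Qu\|.
\]
So $SQ^{-1}$ extends from $D_-$ to an operator of norm at most $\frac12$ on
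$L^2(-\infty,0)$. It follows that $(Q+S)D_-$ is dense in $L^2(-\infty,0)$ and
that $\|Qu\|\le2\|(Q+S)u\|$ on $D_-$.

For $f\in L^2(0,\infty)$, the function $u(t):=\int_0^te^{-m(t-s)}f(s)\,ds$ lies
in $D_+:=H_0^1(0,\infty)$ and solves $mu+u'=f$. Moreover,
$\|mu\|\le\|mu+u'\|$ on $D_+$. Put $z(t):=e^{-mt}$ for $t>0$ and $z(t):=0$
otherwise. Then $z\in V$, $z$ is orthogonal to $(Q-S)D_-$, and
\[
\int_0^\infty e^{-mt}\big(mu(t)-u'(t)\big)\,dt=u(0)=0,\qquad\forall u\in D_+.
\]
Apply Lemma~\ref{l:test}\ref{t:1} with $D_0=D_-\oplus D_+$.
\end{proof}

The last example reaches the threshold in Theorem~\ref{t:main}\ref{m:order}. It
consists of two coupled sequences. Eliminating the second one turns a centred
difference into a one-sided difference, as artificial diffusion does in the
upwind scheme of numerical analysis. The equation $(Q+S)u=f$ then becomes
triangular.

\begin{example}\label{ex:band}
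Let $\phi$ be a gauge with $\int_1^\infty dr/\phi(r)<+\infty$, let $t\ge2$, and
let $\nu_n,\mu_n\in\left]t^n,t^{n+1}\right]$ for $n\ge1$. Suppose that
$\{e_n,f_n\mid n\ge1\}$ is an orthonormal basis of $X$ with $Qe_n=\nu_ne_n$ and
$Qf_n=\mu_nf_n$. Then $P=Q-\Id$ has a skew-adjoint counterexample $S$ whose
domain contains this basis and which satisfies
\begin{equation}\label{e:cols}
\max\{\|Se_n\|,\|Sf_n\|\}\le4t\,\phi(t^n),\qquad\forall n\ge1.
\end{equation}
\end{example}

\begin{proof}
Identify $\sum_n(x_ne_n+y_nf_n)$ with $(x,y)\in\ell^2\times\ell^2$, and put
\[
\alpha_n:=\phi(t^{n-1})^{1/2},\qquad\beta_n:=\mu_n^{1/2},\qquad
\varepsilon_n:=\nu_n/\alpha_n^2.
\]
Since $\phi(r)\ge r$, we have $\alpha_n^2\ge t^{n-1}$. So $(1/\alpha_n)$ and
$(1/\beta_n)$ belong to $\ell^2$. Also $\sum_n\varepsilon_n<+\infty$, because
$\int_{t^{k-1}}^{t^k}dr/\phi(r)\ge\frac12t^k/\phi(t^k)$ for $k\ge1$.

\emph{Step 1: the operator.}
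For arbitrary sequences $x,y$, write $g_n:=\alpha_nx_n$, $h_n:=\beta_ny_n$ and
$g_0:=h_0:=0$, and define
\begin{equation}\label{e:S}
x_n^*:=\alpha_n(g_{n-1}-g_{n+1}+h_n-h_{n-1}),\qquad
y_n^*:=\beta_n(g_{n+1}-g_n)\qquad(n\ge1).
\end{equation}
The matrix of this map is antisymmetric, with at most four nonzero entries in
each row and column. Telescoping gives
\begin{equation}\label{e:flux}
\sum_{n\le k}(x_nx_n^*+y_ny_n^*)=g_{k+1}(h_k-g_k).
\end{equation}
Let $\dom S$ consist of all $(x,y)\in X$ with $(x^*,y^*)\in X$ and $g_n\to0$,
and let $S(x,y):=(x^*,y^*)$. For given $(x^*,y^*)\in X$, the unique solution of
\eqref{e:S} with $g_n\to0$ is
\[
g_n=-\sum_{k\ge n}\frac{y_k^*}{\beta_k},\qquad
h_n=g_n+g_{n+1}-g_1+\sum_{k\le n}\frac{x_k^*}{\alpha_k}\qquad(n\ge1).
\]
Both sequences are bounded by a constant multiple of $\|(x^*,y^*)\|$. Hence
$(x,y)\in X$, and $S$ has a bounded inverse defined on all of $X$. By
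\eqref{e:flux}, this inverse is skew. Therefore $S$ is skew-adjoint.

Each nonzero coordinate of $Se_n$ or $Sf_n$ is, up to sign, a product of two
numbers among $\alpha_1,\dots,\alpha_{n+1},\beta_1,\dots,\beta_n$. Each of these
is at most $(t\phi(t^n))^{1/2}$, which proves \eqref{e:cols}.

\emph{Step 2: the triangular system.}
Consider the equation $(Q+S)(x,y)=(\xi,\eta)$ coordinate by coordinate. Put
$\theta_n:=\eta_n/\beta_n$ and $\theta_0:=0$. The equations for the second
component say that
\begin{equation}\label{e:h}
h_n=\theta_n+g_n-g_{n+1}\qquad(n\ge1).
\end{equation}
Substituting this into the equations for the first component, we obtain
\begin{equation}\label{e:g}
c_ng_n-2g_{n+1}=\omega_n:=\xi_n/\alpha_n+\theta_{n-1}-\theta_n\qquad(n\ge1),
\end{equation}
where $c_1:=1+\varepsilon_1$ and $c_n:=2+\varepsilon_n$ for $n\ge2$.

Let $D_0$ be the space of finitely supported pairs. If $(\xi,\eta)\in D_0$, then
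solving \eqref{e:g} backwards gives a solution $(x,y)\in D_0$. Thus $Q+S$ maps
$D_0$ bijectively onto itself. For this solution,
$|g_n|\le|g_{n+1}|+\frac12|\omega_n|$ when $n\ge2$, and
$|g_1|\le2|g_2|+|\omega_1|$. Consequently
\[
t^{n/2}|g_n|\le\sum_{k\ge n}t^{-(k-n)/2}\;t^{k/2}|\omega_k|\qquad(n\ge1).
\]
The sequences $(t^{n/2}\theta_n)$ and $(t^{n/2}\omega_n)$ have $\ell^2$ norms at
most a constant multiple of $\|(\xi,\eta)\|$. By Young's inequality the same is
true of $(t^{n/2}g_n)$, and by \eqref{e:h} it is true of $(t^{n/2}h_n)$. Since
$\nu_nx_n=(\varepsilon_n\nu_n)^{1/2}g_n$ and $\mu_ny_n=\mu_n^{1/2}h_n$, there is
a constant $c$ such that $\|Qu\|\le c\|(Q+S)u\|$ for all $u\in D_0$.

\emph{Step 3: a null solution.}
Set $g_1:=1$, $g_{n+1}:=\frac12c_ng_n$ and $h_n:=g_n-g_{n+1}$ for $n\ge1$. Let
$z=(x,y)$ be the corresponding pair of sequences. Since
$\sum_n\varepsilon_n<+\infty$, the sequence $(g_n)$ is bounded. Moreover,
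$h_n=-\frac12\varepsilon_ng_n$ for $n\ge2$. Hence
\[
\sum_n(\nu_nx_n^2+\mu_ny_n^2)=\sum_n(\varepsilon_ng_n^2+h_n^2)<+\infty,
\]
so $0\ne z\in V$. By \eqref{e:h} and \eqref{e:g}, the matrix of $Q+S$
annihilates $z$. Its transpose is the matrix of $Q-S$, and so
$\scal{z}{(Q-S)u}=0$ for all $u\in D_0$. Now apply
Lemma~\ref{l:test}\ref{t:1}.
\end{proof}

Combining the examples with Theorem~\ref{t:main} gives our answer to
Problem~\ref{p:2}.

\begin{theorem}\label{t:answer}
Let $P$ be a monotone self-adjoint operator on a real Hilbert space.
\begin{enumerate}
\item\label{a:1} $P$ admits a skew counterexample if and only if $P$ is
unbounded and not lacunary.
\item\label{a:2} If $P$ has compact resolvent, then, with
$\inf\varnothing=+\infty$,
\[
\inf\big\{M(S)^2\mid S\text{ is a skew counterexample for }P\big\}
=\limsup_{n\to\infty}\frac{\lambda_{n+1}}{\lambda_n}.
\]
\item\label{a:3} If $P$ has bounded gaps and $\phi$ is a gauge, then $P$ admits
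a skew counterexample of order $\phi$ if and only if
$\int_1^\infty dr/\phi(r)<+\infty$.
\end{enumerate}
All three statements remain true if only skew-adjoint counterexamples are
allowed.
\end{theorem}

\begin{proof}
Theorem~\ref{t:main} gives necessity in \ref{a:1} and \ref{a:3}, and the
inequality ``$\ge$'' in \ref{a:2}. It remains to construct skew-adjoint
counterexamples.

\ref{a:2}: We may assume that $\rho:=\rho(P)<+\infty$. Given $\tau>1$, choose
$n_0$ such that $\lambda_{n+1}\le\tau\rho\lambda_n$ for all $n\ge n_0$. Let
$\mu_1:=\lambda_{n_0}$, and let $\mu_{k+1}$ be the least eigenvalue of $Q$ that
exceeds $\tau\mu_k$. Then $\tau<\mu_{k+1}/\mu_k\le\tau^2\rho$. Choose one unit
eigenvector for each $\mu_k$, and let $Y$ be their closed span.
Example~\ref{ex:sign} and Lemma~\ref{l:test}\ref{t:2}, with $Q_0=Q$, give a
skew-adjoint counterexample $S$. Since $W=\Id$ on $Y^\perp$, we have
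$M(S)^2\le\tau^2\rho$. Let $\tau\downarrow1$.

\ref{a:1}: Let $P$ be unbounded and not lacunary. If $Q^{-1}$ is compact, use
\ref{a:2}. Otherwise some $E_r$ has infinite rank, because
$\|Q^{-1}-Q^{-1}E_r\|\le1/r$. Then $\lceil Q\rceil$ has an eigenvalue $m$ of
infinite multiplicity. It also has arbitrarily large eigenvalues. Hence its
restriction to the closed span of a suitable orthonormal family of eigenvectors
is unitarily equivalent to an operator as in Example~\ref{ex:line}. Apply
Lemma~\ref{l:test}\ref{t:2}.

\ref{a:3}: Suppose that the integral is finite. We may take the constant
$\kappa$ in the definition of bounded gaps to be an integer; put $t:=\kappa^2$.
For each $k\ge0$, the spectral subspace of $Q$ for
$\left]\kappa^k,\kappa^{k+1}\right]$ is nonzero, and so it contains a unit
eigenvector of $\lceil Q\rceil$. For $n\ge1$, call this vector $e_n$ if $k=2n$
and $f_n$ if $k=2n+1$. The corresponding eigenvalues lie in
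$\left]t^n,t^{n+1}\right]$. Example~\ref{ex:band} and
Lemma~\ref{l:test}\ref{t:2} give a skew-adjoint counterexample $S$ for $P$ that
satisfies \eqref{e:cols} and vanishes on the orthogonal complement of these
vectors.

A vector $v\in\ran E_r$ is orthogonal to $e_n$ and $f_n$ whenever $t^n\ge r$.
Hence $v\in\dom S$, and
\[
\|Sv\|\le8t\,\|v\|\sum_{t^n<r}\phi(t^n)
\le8t\,\|v\|\,\phi(r)\sum_{t^n<r}\frac{t^n}{r}\le16t\,\phi(r)\|v\|.
\]
Thus $S$ has order $\phi$.
\end{proof}

\begin{remark}
For $P$ with compact resolvent and any gauge $\phi$, a skew counterexample of
order $\phi$ exists if and only if
\[
\sup_n\frac{\lambda_{n+1}}{\lambda_n}<+\infty
\qquad\text{and}\qquad\int_1^\infty\frac{dr}{\phi(r)}<+\infty.
\]
The operators $\operatorname{diag}(2^n)$ on $\ell^2$ and $-\Delta$ on
$L^2(\RR^d)$ have bounded gaps. They admit skew counterexamples of order
$r(1+\log r)^{1+\varepsilon}$ for every $\varepsilon>0$, but none of order
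$r(1+\log r)$. The operator $\Lambda:=\operatorname{diag}(n!)$ admits no skew
counterexample at all, whereas $\Lambda\oplus0$ on $\ell^2\times\ell^2$ does.
The affirmative cases include pairs for which $\dom P-\dom S$ is not closed,
such as $P=\Lambda\oplus\Lambda$ with $S(x,y)=(\Lambda y,-\Lambda x)$.
\end{remark}

\begin{remark}
Every skew-adjoint counterexample satisfies \eqref{e:cond} with a linear
function $j$ and has $Z\ne\{0\}$, so Lemma~\ref{l:iso}\ref{i:3} applies to it.
Whichever BC--functions represent $P$ and $S$, the gap in \eqref{e:formula} is
infinite at some point, and neither $F_1\Box_2F_2$ nor its lower semicontinuous
hull is a BC--function. Moreover, $\ran(Q-S)$ is not dense. Thus $P+S$ is
maximally monotone, while not even the closure of $P-S$ is.
\end{remark}

\begin{remark}
Our affirmative answers to Problem~\ref{p:1} concern the Fitzpatrick functions
of a self-adjoint operator and a skew operator; we do not claim them for other
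BC--functions or other pairs. One part of Problem~\ref{p:2} is also left open.
If $P$ is unbounded and has neither compact resolvent nor bounded gaps, then
skew counterexamples exist and Theorem~\ref{t:main}\ref{m:order} restricts their
order, but we have not determined which orders occur.
\end{remark}

\end{document}
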